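# The storage cost of operator compression via energy decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Huang, Lam and Zhang compress the inverse of an $n\times n$ positive definite matrix, given as a sum of semidefinite energy elements, to a coarse matrix of order $N\asymp n/s$, where $s$ is the patch size. The process is governed by two local quantities, the **error factor** and the **condition factor**. We ask how many bits the coarse matrix needs when nothing else is known. Consider bounded, polynomially conditioned matrices on graphs with volume growth of dimension $d$, whose error factor on balls of radius $k$ is $O(k^p)$. For regular patches we show that $N\min\{N,s^\gamma\}\,\mathrm{polylog}\,n$ bits suffice, where $\gamma=(d-1)(p-1)/(p+d-1)$. For $d=2$ and every integer $p\ge2$, the exponent $\gamma=(p-1)/(p+1)$ is optimal, even for decompositions that are well-conditioned at every scale. In particular, the two factors do not imply a nearly linear sparsity bound for the coarse stiffness matrix. The upper bound rests on a low-rank theorem that needs no Caccioppoli inequality. The lower bound embeds dense matrices in a porous subset of the grid.

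## 1. Introduction

Symmetric positive definite (SPD) systems from finite element models and graphs are usually assembled from small semidefinite pieces. Hou, Huang, Lam and Zhang [5] call such a representation an **energy decomposition**, and use it to compress $A^{-1}$ without reference to a mesh. The unknowns are grouped into patches, and a few modes of low energy are kept on each patch. The **error factor** then bounds the compression error, and the **condition factor** controls the conditioning of the coarse stiffness matrix.

The order $N$ of the coarse matrix is only part of its cost, since all $N^2$ entries could matter. For uniformly elliptic problems the coarse basis decays exponentially, and $N\,\mathrm{polylog}\,n$ entries suffice. The same count is given in [5, Section 4] for local energy decompositions. However, the decay rate there depends on a third quantity $\alpha(\mathcal P)$. The partitioning algorithm does not monitor it, and the count absorbs it into the implied constant. This suggests the following question.

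*If we know only that the error factor and the condition factor are good at every scale, how much storage does the compressed operator need?*

### 1.1 Overview of our results

We use three assumptions, stated precisely in Section 2.

- (A1) The matrix is bounded and polynomially conditioned, and its graph has volume growth of dimension $d$.
- (A2) The error factor has order $p$.
- (A3) The decomposition is well-conditioned in the sense of [5].

A partition is $s$-regular if its patches have size about $s$, diameter $O(s^{1/d})$ and error factor $O(s^{p/d})$. It determines a local basis $\Phi$ and the compressed inverse $\Theta=\Phi^TA^{-1}\Phi$. Put
$$\gamma=\frac{(d-1)(p-1)}{p+d-1},\qquad \Xi=\min\{n/s,\ s^\gamma\}.$$

**Theorem 1.1.**

(a) *Assume (A1) and (A2), with real $d,p\ge1$. For every $s$-regular partition, $\Theta$ can be stored to accuracy $1/n$ in spectral norm using $C\frac ns\,\Xi\log^Cn$ bits.*

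(b) *Let $d=2$, let $p\ge2$ be an integer, let $q=3p^2$ be the number of modes per patch, and let $0<\eta<1$. There is $c_0$ such that for every $K\ge c_0$ there is $C$ with the following property. Whenever $n=3\ell^2$ and $\Xi\ge C$, there is a finite family of $n\times n$ matrices that satisfy (A1)–(A3) with constant $c_0$ and have $s$-regular partitions with constant $K$. Any storage scheme that chooses such a partition for each member, and stores $\Theta$ to accuracy $K^2s^p$, uses at least*
$$\frac ns\big(\Xi^{1-\eta}-C\log n\big)$$
*bits on some member.*

The tolerance in (b) is at least the squared error factor, which is the error bound of the compression itself. In the plane, the exponent is therefore the same for every accuracy between this tolerance and $1/n$. For $p=2$ and $N\ge s^{1/3}$, the worst-case cost is about $Ns^{1/3}$.

The exponent comes from a balance. We show that only about $L^{(d-1)(1-1/p)}$ independent signals can cross a region of diameter $L$. The region contains $L^d/s$ coarse unknowns, and the two numbers agree when both equal $s^\gamma$.

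The lower-bound construction also reduces polynomially conditioned dense systems of order $m$ to planar systems of size $O(m^{2+\eta})$ satisfying (A1)–(A3), with $p$ large (Theorem 4.6).

### 1.2 Previous works

Exponentially decaying coarse bases were constructed by Målqvist and Peterseim [10], Owhadi [11], Hou and Zhang [6], and Owhadi and Scovel [12]. Schäfer, Sullivan and Owhadi [13] obtained nearly linear storage for elliptic Green's matrices. These results use an energy comparable to a Sobolev norm, or assume a localization condition. Part (b) shows that, for integer $p\ge2$, the hypotheses of [5] cannot replace this structure.

Bebendorf and Hackbusch [3] proved low-rank approximability of elliptic inverses by iterating over nested domains. Babuška and Lipton [1] built approximation spaces from local singular value problems. We use both ideas. The general framework of Ma [9] gives polylogarithmic ranks from a weak approximation property and a Caccioppoli inequality. We have no Caccioppoli inequality at the natural scaling, and replace it by a trace estimate for the flux through a shell. Counting harmonic functions by traces follows the approach of Colding and Minicozzi [4] and Li [8].

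Reductions from general to structured linear systems were developed by Kyng and Zhang [7]. See Bafna and Vyas [2] for the hardness of dense systems.

### 1.3 Outline

Section 2 fixes the notation. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists what remains open. Several proofs from Section 4 are given in the Appendix.

## 2. Preliminaries

### 2.1 Energy decomposition

Let $A=\sum_EE$ be SPD with $n\ge2$ indices and every $E\succeq0$. An element $E$ *involves* an index $v$ if $E_{vv}>0$. Two indices are adjacent if some element involves both. We assume this graph is connected, and write $\mathcal N_k(v)$ for its closed balls.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_B^2=x^TBx$, and $1_S$ for the coordinate projection onto $S$.

The **interior energy** $\underline A_S$ is the sum of the elements involving only indices of $S$, and $a_S(x)=x^T\underline A_Sx$. The **closed energy** $\overline A_S$ is obtained by adding $1_SE^{\rm d}1_S$ for every other element, where $E^{\rm d}$ is the diagonal matrix of absolute row sums of $E$.

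Fix an integer $q\ge1$. Let $\lambda_1(S)\le\lambda_2(S)\le\cdots$ be the eigenvalues of $\underline A_S$ on $\mathbb R^S$. Let $\Phi_S$ consist of the first $q$ orthonormal eigenvectors, and put $\Pi_S=\Phi_S\Phi_S^T$. The **error factor** and **condition factor** are
$$\varepsilon(S)=\lambda_{q+1}(S)^{-1/2},\qquad \delta(S)=\max_{0\ne\phi\in\operatorname{ran}\Phi_S}\frac{\|\phi\|^2}{\phi^T\overline A_S^{-1}\phi}.$$
If $\#S\le q$, we keep all eigenvectors and set $\varepsilon(S)=0$. In either case,
$$\|1_Sx-\Pi_Sx\|^2\le\varepsilon(S)^2a_S(x).\tag{2.1}$$

The assumptions are the following, for all $v$ and all integers $k\ge1$:

- **(A1)** $c_0^{-1}\min\{k^d,n\}\le\#\mathcal N_k(v)\le c_0k^d$, and $n^{-c_0}I\preceq A\preceq c_0I$.
- **(A2)** $\varepsilon(\mathcal N_k(v))\le c_0k^p$.
- **(A3)** $\varepsilon(\mathcal N_k(v))^2\,\delta(\mathcal N_k(v))\le c_0$.

The upper volume bound, (A2) and (A3) are the locality hypotheses of [5, Section 4], with the finest scale normalized to one. We have added the lower volume bound and the two spectral bounds.

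Comparing volumes gives a packing estimate. For $r\ge D\ge1$, a ball of radius $r$ contains at most $C(r/D)^d$ points at pairwise distances greater than $D$.

### 2.2 The compressed operator

A partition $\mathcal P$ is **$s$-regular with constant $K$** if every patch $P$ satisfies
$$\#P\ge s\ge1,\qquad \operatorname{diam}P\le Ks^{1/d},\qquad \varepsilon(P)\le Ks^{p/d}.$$
Let $\Phi$ collect the blocks $\Phi_P$. It has $N\asymp n/s$ columns. Put
$$\Theta=\Phi^TA^{-1}\Phi,\qquad \Psi=A^{-1}\Phi\Theta^{-1},\qquad \varepsilon=\max_P\varepsilon(P).$$
The coarse stiffness matrix $\Psi^TA\Psi$ equals $\Theta^{-1}$. Let $P^A_\Psi$ be the $A$-orthogonal projection onto $\operatorname{ran}\Psi$. By [5, Section 3],
$$\|x-\Phi\Phi^Tx\|\le\varepsilon\|x\|_A,\qquad \|x-P^A_\Psi x\|_A\le\varepsilon\|Ax\|.\tag{2.2}$$

A **storage scheme** assigns a bit string to each matrix of a family. A fixed decoder returns an approximation $\widehat\Theta$ from this string alone. Only the coarse operator is counted, and not the fine-scale basis $\Phi$.

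## 3. Operator compression with optimal planar exponent

Throughout this section we assume (A1) and (A2). Constants depend on $d,p,q,c_0$ and $K$.

### 3.1 Counting the signals that cross an annulus

Fix $v$ and an integer $L\ge1$. Write $B_t=\mathcal N_t(v)$ and
$$\mathcal H=\{x:\ 1_{B_{2L}}Ax=0\}.$$

**Lemma 3.1.** *Let $t_0\ge0$ and $w\ge1$ be integers with $t_0+w\le2L$. Then $\mathcal H$ has a subspace of codimension at most $CL^dw^{-1-(d-1)/p}$ on which $a_{B_{t_0}}\le\frac14a_{B_{t_0+w}}$.*

*Proof.* Let $g$ be the number of positive eigenvalues of the form $a_{B_{t_0}}-\frac14a_{B_{t_0+w}}$ on $\mathcal H$. It suffices to bound $g$. Since $g\le\#B_{2L}\le CL^d$, we may assume that $w$ is large and $g>0$.

Both energies are positive definite on the positive eigenspace. Hence there is a matrix $U$, with $g$ columns in $\mathcal H$, such that
$$U^T\underline A_{B_{t_0+w}}U=I_g,\qquad U^T\underline A_{B_{t_0}}U\succeq\tfrac14I_g.$$

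*The flux identity.* Let $\mathcal T$ be the set of integers $t$ with $t_0\le t<t_0+w/2$. Let $F_t$ be the sum of the elements that involve both an index in $B_t$ and an index outside it. These elements are supported in the shell $\Sigma_t$ of indices at distance $t$ or $t+1$ from $v$. An element occurs in at most one $F_t$, so
$$F_t\preceq c_01_{\Sigma_t},\qquad \sum_{t\in\mathcal T}\operatorname{tr}(U^TF_tU)\le g.\tag{3.1}$$
Since $1_{B_t}AU=0$, we have
$$\tfrac14I_g\preceq U^T\underline A_{B_t}U=-U^T1_{B_t}F_tU.\tag{3.2}$$

*A cover of the shells.* Let $D=\lfloor\kappa w^{1/p}\rfloor\ge1$, where the constant $\kappa\le1/8$ is chosen below. In $\bigcup_{t\in\mathcal T}\Sigma_t$, take a maximal set of points at pairwise distances greater than $D$. The balls $S_j$ of radius $D$ around these points cover the shells, lie in $B_{t_0+w}$, and have bounded overlap.

There are at most $C(L/D)^d$ such balls, and each meets at most $2D+2$ shells. Hence there is $\mathcal T'\subset\mathcal T$ with $\#\mathcal T'\ge w/4$ such that each $\Sigma_t$, $t\in\mathcal T'$, meets at most
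$$G=CL^dD^{1-d}/w$$
balls.

For an index $z$, let $\rho(z)$ be the sum over $j$ of the squared norms of row $z$ of $(1_{S_j}-\Pi_{S_j})U$. By (2.1), (A2) and bounded overlap,
$$\sum_z\rho(z)\le c_0^2D^{2p}\sum_j\operatorname{tr}(U^T\underline A_{S_j}U)\le CD^{2p}g.\tag{3.3}$$

*The trace estimate.* Suppose that $g\ge2qG$. For $t\in\mathcal T'$, choose a matrix $Y_t$ with at least $g/2$ orthonormal columns such that $\Pi_{S_j}UY_t=0$ for every ball meeting $\Sigma_t$. Then
$$\|1_{\Sigma_t}UY_t\|_F^2\le\rho(\Sigma_t):=\sum_{z\in\Sigma_t}\rho(z).$$
Compress (3.2) by $Y_t$ and take the trace. By Cauchy–Schwarz and (3.1),
$$\frac g8\le\|F_t^{1/2}1_{B_t}UY_t\|_F\,\|F_t^{1/2}UY_t\|_F\le\big(c_0\,\rho(\Sigma_t)\big)^{1/2}\big(\operatorname{tr}U^TF_tU\big)^{1/2}.$$
Each index lies in at most two shells. Summing over $\mathcal T'$ and using (3.1) and (3.3) gives
$$wg/32\le CD^pg\le C\kappa^pwg,$$
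with $C$ independent of $\kappa$. This is false for small $\kappa$. Therefore $g<2qG\le CL^dw^{-1-(d-1)/p}$. ∎

**Theorem 3.2 (Low rank).** *For every integer $k\ge1$, the space $\mathcal H$ has a subspace of codimension at most*
$$Ck^{d+1}L^{(d-1)(1-1/p)}$$
*on which $\|1_{B_L}x\|\le c_02^{-k}L^p\|x\|_A$.*

*Proof.* If $k>L$, impose $1_{B_L}x=0$. This takes at most $c_0k^d$ conditions.

Otherwise, apply Lemma 3.1 with $w=\lfloor L/k\rfloor$ and $t_0=L+iw$ for $0\le i<k$. The intersection of the resulting subspaces has codimension at most $Ck^{2+(d-1)/p}L^{(d-1)(1-1/p)}$, and on it $a_{B_L}(x)\le4^{-k}\|x\|_A^2$. Impose also $\Pi_{B_L}x=0$, and use (2.1). ∎

### 3.2 Choice of the basis

Fix an $s$-regular partition. For a large constant $C_1$, set
$$k=\lceil C_1\log n\rceil,\qquad L=\big\lceil(k^{d+1}s)^{p/(p+d-1)}\big\rceil,\qquad \sigma=c_0^{-1/2}n^{-c_0-3/2}.$$
Then
$$L^d\ge s,\qquad k^{d+1}L^{(d-1)(1-1/p)}\le L^d/s\le Cs^\gamma\log^{d(d+1)}n.\tag{3.4}$$

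**Construction 3.3.** If $L^d>n$, let $X$ be an orthonormal basis of $\operatorname{ran}\Psi$. Otherwise proceed as follows.

1. Choose a maximal set of centers $v_i$ at pairwise distances greater than $L$. Partition the indices into cells $Q_i\subset\mathcal N_L(v_i)$.
2. Let $\mathcal H_i$ consist of the vectors $x$ supported in $\mathcal N_{2L+1}(v_i)$ for which $Ax$ agrees on $\mathcal N_{2L}(v_i)$ with a vector of $\operatorname{ran}\Phi$.
3. Let $X_i$ consist of the left singular vectors of $1_{Q_i}:\mathcal H_i\to\mathbb R^{Q_i}$ with singular value greater than $\sigma$. Collect all $X_i$ into $X$.

The columns of $X$ are orthonormal. Put $A_X=X^TAX$ and $W=X^T\Phi$.

**Theorem 3.4.** *The matrix $X$ has $O(N)$ columns. The matrices $A_X$ and $W$ have $O(Ns^\gamma\log^{d(d+1)}n)$ nonzero entries, and*
$$\|A^{-1}-XA_X^{-1}X^T\|\le(\varepsilon+1/n)^2,\qquad \|\Theta-W^TA_X^{-1}W\|\le n^{-2}.$$

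*Proof.* If $L^d>n$, then $N\le CL^d/s$, and the claims follow from (2.2) and (3.4). Assume $L^d\le n$.

The ball $\mathcal N_{2L}(v_i)$ meets at most $CL^d/s$ patches. Hence $CL^d/s$ linear conditions on $x\in\mathcal H_i$ make $Ax$ vanish on this ball. By Theorem 3.2 and (3.4), another $CL^d/s$ conditions give
$$\|1_{Q_i}x\|\le c_0^{3/2}2^{-k}L^p\|x\|\le\sigma\|x\|,$$
provided that $C_1$ is large. So $X_i$ has at most $CL^d/s$ columns.

There are at most $Cn/L^d$ cells. Each cell is adjacent to a bounded number of cells, and each patch meets a bounded number of cells. Together with (3.4), this proves the counts.

For a load $b$, let $x=A^{-1}b$ and $u=P^A_\Psi x$. The restriction of $u$ to $\mathcal N_{2L+1}(v_i)$ belongs to $\mathcal H_i$. Also $\|u\|\le n^{c_0/2}\|x\|_A\le n^{c_0}\|b\|$. Therefore
$$\|u-XX^Tu\|_A\le\sqrt{c_0n}\,\sigma\|u\|\le\|b\|/n.$$
Now $b^T(A^{-1}-XA_X^{-1}X^T)b$ is the squared $A$-distance from $x$ to $\operatorname{ran}X$. By (2.2), it is at most $(\varepsilon+1/n)^2\|b\|^2$. If $b\in\operatorname{ran}\Phi$, then $u=x$, and it is at most $n^{-2}\|b\|^2$. ∎

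### 3.3 Complexity of the representation

*Proof of Theorem 1.1(a).* We have $n^{-c_0}I\preceq A_X\preceq c_0I$ and $\|W\|\le1$. Recording the position of each nonzero entry and rounding it to $O(\log n)$ bits therefore changes $W^TA_X^{-1}W$ by at most $n^{-2}$. Alternatively, we can round the $N^2$ entries of $\Theta$. Use whichever description is shorter. ∎

## 4. Construction of the lower bound

Let $d=2$, let $p\ge2$ be an integer, and let $q=3p^2$. The idea is to add stiff wires to a polyharmonic energy. Additional energy can only improve the error factor. If the wires leave holes at all relevant scales, the condition factor can be tested inside the holes.

### 4.1 Background energy

On the grid $\{0,\dots,\ell-1\}^2$, with $\ell>p$, place three fields $f=(f_0,f_1,f_2)$. Each $(p+1)\times(p+1)$ block of sites carries one **background element**. It is the sum of the squares of all horizontal and vertical $p$th differences of the three fields inside the block. Write $a_B^0$ for the interior background energy of $B$.

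An *$r$-box* is a rectangle whose sides have between $r$ and $2r$ sites. Every further element will involve at most two neighboring sites. Thus $\mathcal N_k(v)$ is an $r$-box with $r=\min\{\ell,pk+1\}$.

Let $\mathbb P$ be the $q$-dimensional space of triples of polynomials of degree less than $p$ in each variable. Let $\pi_B$ be the orthogonal projection onto $\mathbb P$ on $B$. For an $r$-box with $r>p$,
$$\|1_Bf-\pi_Bf\|^2\le Cr^{2p}a^0_B(f).\tag{4.1}$$
In one dimension this follows by summing $p$ times. In two dimensions, apply that estimate to $I-\pi_1\pi_2=(I-\pi_1)+\pi_1(I-\pi_2)$, where $\pi_1,\pi_2$ are the one-dimensional projections.

We also use the usual norm equivalences for $g\in\mathbb P$ on such a box. Differences of order $0\le j\le p$ are bounded by $Cr^{-j-1}\|1_Bg\|$. The norm of $g$ on a subsquare of comparable side, greater than $p$, is comparable to $\|1_Bg\|$.

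### 4.2 The crossbar

Fix an integer $\beta\ge5$, and define $\theta$ by $\beta-1=\beta^{1-\theta}$. Let $D\ge\beta$ be a power of $\beta$, and let $J\ge1$ be an integer. Put
$$L=\beta^{2J+1}D,\quad t=(\beta-1)^J,\quad m=t^2,\quad H=tD,\quad \mu^2=H^{2-2p}D^{2p-1}/L.$$
We assume $L\le\ell$. Note that $D\le H\le L$ and $\mu\le1$. Constants now depend only on $p$ and $\beta$, unless stated otherwise.

All digits below are in base $\beta$.

- $\mathcal X$ is the set of nonnegative integers whose last $\log_\beta L$ digits are nonzero.
- $\Gamma$ is the set of sites with at least one coordinate in $\mathcal X$.
- $\mathcal C$ is the set of integers in $[0,D)$ whose $\log_\beta D$ digits are nonzero. It has $D^{1-\theta}$ members.
- $\xi_0<\dots<\xi_{m-1}$ are the numbers $\beta D\xi+2D$, where $\xi<\beta^{2J}$ has $2J$ nonzero digits.

Thus $\xi_j+\mathcal C\subset\mathcal X$, $\ \xi_{j+1}-\xi_j\ge5D$, and $2D\le\xi_j\le L-3D$. Put $y_-=\xi_0$ and $y_+=\xi_{m-1}+D$.

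Fix a nondecreasing, piecewise polynomial $C^p$ function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
$$\vartheta_j(y)=\vartheta((y-\xi_j)/D),\qquad \varrho_j(y)=\vartheta_j(y+1)-\vartheta_j(y).$$
Then $\varrho_j$ is a probability distribution on the integers in $[\xi_j,\xi_j+D)$.

**Construction 4.1.** Starting at the origin, place $\lfloor\ell/L\rfloor^2$ tiles of size $L\times L$. In each tile use local coordinates, and choose an $m\times m$ matrix $M$ with $\|M\|\le1$. Write $\partial_1,\partial_2$ for forward differences. For each $h\in\mathcal C$, **copy $h$** consists of the following elements.

- **Spine $j$:** $(\partial_2f_1)^2$ at $(\xi_j+h,y)$, for $y_-\le y<y_+$.
- **Tooth $(i,j)$:** $(\partial_1f_1)^2$ at $(y,\xi_i+h)$, for $\xi_j\le y<\xi_j+D$.
- **Adder $i$:** $\big(\partial_1f_2-\sum_jM_{ij}\varrho_j(y)f_1\big)^2$ at $(y,\xi_i+h)$, for $y_-\le y<y_+$, together with $f_2^2$ at the two sites $(y_\pm,\xi_i+h)$.

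Let $h_*=\min\mathcal C$ and $i(j)=t\cdot(j\bmod t)$. At each **port** $z^j=(\xi_j,\xi_{i(j)}+h_*)$, add the element $(f_1(z^j)-\mu f_0(z^j))^2$.

The matrix $A$ is the sum of these elements, the background elements, and the diagonal elements of $H^{-2p}I$.

All crossbar elements are supported on $\Gamma$. Distinct ports are at least $5H$ apart in the maximum norm, also across tiles. To see this, number the translates of the $\xi_j$ consecutively along each axis. Two ports either have row numbers differing by at least $t$, or have the same row number and column numbers congruent modulo $t$.

**Lemma 4.2.** *The matrix $A$ satisfies (A1)–(A3) with $c_0=c_0(p,\beta)$. Moreover, $\varepsilon(B)\le Cr^p$ for every $r$-box with $r>p$.*

The spines distribute the port values, and the adders multiply them by $M$. The next lemma shows that the crossbar enforces $Mx\approx0$. Define
$$\omega^2=L^2D^{\theta-2p}+LD^{2-2p}.$$

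**Lemma 4.3.** *Fix a tile with matrix $M$, and define $Z$ by $Z^Tf=(f_0(z^j))_{j<m}$.*

1. *For each $x\in\ker M$, there is $f$ with $Z^Tf=x$ and $\|f\|_A\le CH^{1-p}\|x\|$.*
2. *For every $f$, we have $\|MZ^Tf\|\le C\omega H^{p-1}\|f\|_A$.*

Point values can be recovered from coarse averages.

**Lemma 4.4.** *If $P$ is an $R\times R$ square with $R>p$, and $z\in P$, then*
$$|f(z)-(\pi_Pf)(z)|\le CR^{p-1}a_P^0(f)^{1/2}.$$

**Remark.** In [5], adjacency is also described through the nonzero entries of $A$, and decompositions that cannot be refined are preferred. To meet these conventions, replace each background element $E$ by $E^{1/2}VE^{1/2}$, with generic $I\preceq V\preceq2I$, and split it into generic rank-one terms. Only the constants change.

### 4.3 Estimate of the storage

*Proof of Theorem 1.1(b).*

**Parameters.** Choose $\beta$ so that $\theta\le\eta/5$, and let $R=\lceil\sqrt s\,\rceil$. Let $J$ be the largest integer with $\beta^{2J}\le\Xi^{1-\theta}$. Let $D$ be the least power of $\beta$ with $H=tD\ge K_1R$, where $K_1\ge2$ is fixed below. With constants that may depend on $K_1$,
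$$H^2\asymp s,\qquad L/D\asymp\Xi^{1-\theta},\qquad m\asymp\Xi^{(1-\theta)^2},\qquad L^2\asymp s\,\Xi^{1-\theta^2}.\tag{4.2}$$
Since $\Xi\le n/s$, we have $L\le\ell$ once $\Xi$ is large.

Next, $m\le\Xi\le s^\gamma$ gives $D^2\ge s/m\ge\Xi^{2/(p-1)}$. As $p\ge2$,
$$\omega^2=(L/D)^2D^{-(2p-2-\theta)}+(L/D)D^{3-2p}\le C\,\Xi^{-\theta}.\tag{4.3}$$
By Lemma 4.2, a partition into $R$-boxes is $s$-regular with constant $c_0$, after enlarging $c_0$ if necessary.

**The family.** Let $m'=\lfloor m/2\rfloor$. By a volume comparison, the spectral unit ball of $m'\times m'$ matrices contains $2^{m'^2}$ matrices $O$ at pairwise distances at least $1/2$. Let $M_O$ be the orthogonal projection onto the graph $\{(u,Ou)\}\subset\mathbb R^m$, with a zero coordinate appended if $m$ is odd.

For distinct $O,O'$, there is a unit vector $x$ with
$$x\in\operatorname{ran}M_O,\qquad \|(I-M_{O'})x\|\ge1/4.\tag{4.4}$$
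Indeed, choose a unit vector $u$ with $\|(O-O')u\|\ge1/2$. The vector $(u,Ou)$ has norm at most $\sqrt2$. Its distance from the graph of $O'$ is at least $1/(2\sqrt2)$, because the map $(u,u')\mapsto u'-O'u$ has norm at most $\sqrt2$ and vanishes on that graph.

Let $\mathcal F$ be the family obtained by choosing one $M_O$ independently in each tile. By (4.2), for large $\Xi$,
$$\log_2\#\mathcal F\ge c\,\frac{m^2n}{L^2}\ge c\,\frac ns\,\Xi^{1-4\theta+3\theta^2}\ge\frac ns\,\Xi^{1-\eta}.\tag{4.5}$$

**Separation.** Let $A,A'\in\mathcal F$ differ in some tile, where they use $M$ and $M'$. Choose $x$ as in (4.4). We use the formula
$$\|Zx\|_{A^{-1}}=\sup_{f\neq0}\frac{\langle x,Z^Tf\rangle}{\|f\|_A}.$$
Since $x=Mx$, Lemma 4.3(2) gives $\|Zx\|_{A^{-1}}\le C\omega H^{p-1}$. Lemma 4.3(1), applied to $A'$ and $(I-M')x$, gives $\|Zx\|_{(A')^{-1}}\ge2c_1H^{p-1}$, with $c_1=c_1(p,\beta)>0$. By (4.3), for large $\Xi$,
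$$\|Zx\|_{(A')^{-1}}-\|Zx\|_{A^{-1}}\ge c_1K_1^{p-1}R^{p-1}.\tag{4.6}$$

**Decoding.** Let $Z$ now include the ports of all tiles. There are $O(n/s)$ of them. For each port $z$, fix an $R\times R$ square $P_z$ containing it. These squares are disjoint.

Let $T$ be the matrix whose column $z$ represents the first component of $f\mapsto(\pi_{P_z}f)(z)$. It is the same for all members of $\mathcal F$, and $\|T\|\le C/R$. By Lemma 4.4 and (2.2), using duality in both cases,
$$\|(Z-T)x\|_{A^{-1}}\le CR^{p-1}\|x\|,\qquad \|(I-\Phi\Phi^T)Tx\|_{A^{-1}}\le\varepsilon\|Tx\|\le C_KR^{p-1}\|x\|.$$
Here and below, $C_K$ may depend on $K$ but not on $K_1$. With $Y=\Phi^TT$, it follows that
$$\big|\,\|Zx\|_{A^{-1}}-\|Yx\|_\Theta\big|\le C_KR^{p-1}\|x\|.\tag{4.7}$$

Each square meets a bounded number of regular patches, so $Y$ has $O(n/s)$ nonzero entries. Given a storage scheme, append to its string a rounded version $\widehat Y$ of $Y$, using $O(\frac ns\log n)$ bits. The norm of $\widehat\Theta$ is polynomially bounded in $n$, so this precision suffices for
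$$\|\widehat Y^T\widehat\Theta\widehat Y-Y^T\Theta Y\|\le K^2s^p\|Y\|^2+1\le C_KR^{2p-2}.$$

Suppose two members had the same extended string. By this estimate and (4.7), their values of $\|Zx\|_{A^{-1}}$ would differ by at most $C_KR^{p-1}$ for every unit vector $x$. For large $K_1$ this contradicts (4.6). Thus the extended string identifies the member, and (4.5) completes the proof. ∎

### 4.4 Consequences for sparsity and for solvers

**Corollary 4.5.** *With the parameters of Theorem 1.1(b), and a larger $C$ if necessary, some matrix $A$ satisfying (A1)–(A3) has the following property. Take any $s$-regular partition and any $\widetilde\Psi$ with*
$$\Phi^T\widetilde\Psi=I,\qquad \|\widetilde\Psi\|\le n^K,\qquad \|A^{-1}-\widetilde\Psi(\widetilde\Psi^TA\widetilde\Psi)^{-1}\widetilde\Psi^T\|\le K^2s^p.$$
*Then $\widetilde\Psi^TA\widetilde\Psi$ has at least $\frac ns\big(\frac{\Xi^{1-\eta}}{C\log n}-C\big)$ nonzero entries.*

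*Proof.* Multiplying the error matrix by $\Phi^T$ and $\Phi$ shows that $(\widetilde\Psi^TA\widetilde\Psi)^{-1}$ is within $K^2s^p$ of $\Theta$. The stiffness matrix and its inverse have polynomially bounded norms, so $O(\log n)$ bits per nonzero entry suffice. If every member of the family had a sparser choice, we would contradict Theorem 1.1(b) with constant $2K$. ∎

**Remark.** Take $s\asymp\sqrt n$ and square patches. If the basis $\Psi$ decayed at a rate independent of $s$, localizing it to $O(\log n)$ layers as in [5] would give a stiffness matrix with $O(N\log^2n)$ nonzero entries. Corollary 4.5 excludes this. The decay theorem of [5] is not affected, but the implied constant in its sparsity estimate cannot depend on $d,p,q,c_0$ alone.

**Theorem 4.6.** *For all $\zeta\ge1$ and $\eta>0$, there are an integer $p$ and a constant $c_0$ with the following property. Let $m_0$ be large, and let $M_0\in\mathbb R^{m_0\times m_0}$ and $b_0\in\mathbb R^{m_0}$ satisfy $\|M_0\|\le1$, $\|M_0^{-1}\|\le m_0^\zeta$ and $\|b_0\|=1$.*

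*In $O(m_0^{2+\eta})$ real operations, one can construct a system $Af=b$ of size $O(m_0^{2+\eta})$ satisfying (A1)–(A3) with $d=2$ and $q=3p^2$. From any $\tilde f$ with $\|\tilde f-f\|_A\le\frac12\|f\|_A$, one can read off $\hat x$ with $\|M_0\hat x-b_0\|\le m_0^{-\zeta}$.*

Thus a nearly linear time solver under (A1)–(A3), for every fixed $p$ and $c_0$, would solve polynomially conditioned dense systems in $O(m_0^{2+\eta})$ operations for every $\eta>0$.

## 5. Conclusion and future works

### 5.1 Summary

Under (A1) and (A2), about $N\min\{N,s^\gamma\}$ bits suffice to store the compressed inverse on a regular partition. This is nearly linear in $N$ when $p=1$ or $d=1$. In the plane and for integer $p\ge2$, the exponent is optimal, and adding the well-conditioning hypothesis does not lower it uniformly in $c_0$.

### 5.2 Future works

We have not proved optimality for $d\ne2$ or for noninteger $p$. Our examples have three coupled fields, so better bounds may hold for graph Laplacians. Construction 3.3 uses local problems, but we make no claim that it runs in nearly linear time. It would be useful to find a third local factor, as cheap to compute as the first two, that guarantees uniform decay.

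## Appendix: Proofs of theorems

**Proof of Lemma 4.2.** The volume bounds follow from the description of the balls. Each index is involved in a bounded number of elements, each with bounded support and bounded entries. Hence $A\preceq CI$ and $\overline A_B\preceq CI$. Also $A\succeq H^{-2p}I\succeq n^{-p}I$.

Let $B$ be an $r$-box with $r>p$, and put $r_*=\min\{r,H\}$. By (4.1),
$$\lambda_{q+1}(B)\ge cr^{-2p}+H^{-2p}\ge cr_*^{-2p}.$$
This proves the bound on $\varepsilon(B)$. It remains to show that $\delta(B)\le Cr_*^{-2p}$. For bounded $r_*$ this follows from $\overline A_B\preceq CI$, so assume that $r_*$ is large.

Let $B'\subset B$ be a $\rho$-box, where $\rho\le r_*$ exceeds a large constant. Choose $j$ with $\rho/(2\beta)<\beta^j\le\rho/2$. Each side of $B'$ contains an interval $[i\beta^j,(i+1)\beta^j)$. The first $\beta^{j-1}$ integers of this interval have a zero among their last $j$ digits, so they lie outside $\mathcal X$. Hence $B'$ contains a square of side at least $\rho/(2\beta^2)$ that avoids $\Gamma$.

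Take a rescaled smooth bump $0\le\chi_{B'}\le1$, supported in the concentric square of half this side and equal to one on the concentric square of a quarter of the side. Every element meeting its support is interior to $B'$ and is not a crossbar element. Norm equivalence gives, for $g\in\mathbb P$,
$$\langle\chi_{B'}g,g\rangle\ge c_2\|1_{B'}g\|^2,\qquad \|\chi_{B'}g\|_A^2\le C\rho^{-2p}\|1_{B'}g\|^2.\tag{A.1}$$
Taking $\rho=r_*$ and the $q$-dimensional test space $\chi_{B'}\mathbb P$ shows that $\lambda_q(B)\le Cr_*^{-2p}$.

Now let $\phi\in\operatorname{ran}\Phi_B$. Divide $B$ into $\rho$-boxes $B'$, with $\rho=\lfloor\kappa r_*\rfloor$. Put
$$g=\sum_{B'}\pi_{B'}\phi,\qquad \psi=\sum_{B'}\chi_{B'}\pi_{B'}\phi.$$
By (4.1) and the bound on $\lambda_q(B)$, we have $\|\phi-g\|\le C\kappa^p\|\phi\|$. Since $\|\psi\|\le\|g\|\le\|\phi\|$, (A.1) gives, for a small fixed $\kappa$,
$$\langle\psi,\phi\rangle\ge c_2\|g\|^2-\|g\|\,\|\phi-g\|\ge\tfrac12c_2\|\phi\|^2.$$
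Also $\psi^T\overline A_B\psi=\|\psi\|_A^2\le Cr_*^{-2p}\|\phi\|^2$. Therefore
$$\phi^T\overline A_B^{-1}\phi\ge\frac{\langle\psi,\phi\rangle^2}{\psi^T\overline A_B\psi}\ge c\,r_*^{2p}\|\phi\|^2.\qquad∎$$

**Proof of Lemma 4.3.**

*Part 1.* Let
$$\chi_j(y)=\vartheta_j(y+D)-\vartheta_j(y-D),\qquad \chi_*(y)=\vartheta_0(y+D)-\vartheta_{m-1}(y-D).$$
The functions $\chi_j$ have disjoint supports, and $\chi_j=1$ on $[\xi_j,\xi_j+D]$. Also $\chi_*=1$ on $[y_-,y_+]$. Fix a smooth bump $\chi$ supported in $[-1,1]^2$ with $\chi(0)=1$. For $z=(z_1,z_2)$, define
$$f_0(z)=\sum_jx_j\,\chi\Big(\frac{z-z^j}H\Big),\qquad f_1(z)=\mu\,\chi_*(z_2)\sum_jx_j\chi_j(z_1),$$
$$f_2(z)=\mu\sum_i\chi_i(z_2)\sum_jM_{ij}x_j\vartheta_j(z_1).$$
Since $Mx=0$, the field $f_2$ vanishes for $z_1\le y_-$ and for $z_1\ge y_+$. Thus $f_1$ and $f_2$ are supported in the tile. By port separation, $Z^Tf=x$, and $f_0$ vanishes at the ports of other tiles. Substitution shows that every spine, tooth, adder and port element has zero energy.

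The background and diagonal energy of $f_0$ is at most $CH^{2-2p}\|x\|^2$. For $f_1$ and $f_2$, note that $p$th differences of $\vartheta_j$, $\chi_j$ and $\chi_*$ are $O(D^{-p})$, and that $H^{-2p}\le D^{-2p}$. For each fixed $z_1$, we also have
$$\|M(x_j\vartheta_j(z_1))_j\|\le\|x\|,\qquad \|M(x_j\partial^p\vartheta_j(z_1))_j\|\le CD^{-p}\|x\|.$$
Each strip has width $O(D)$ and length at most $L$. So the energy of $f_1$ and $f_2$ is at most
$$C\mu^2LD^{1-2p}\|x\|^2=CH^{2-2p}\|x\|^2.$$

*Part 2.* Put $x=Z^Tf$ and $\mathsf e=\|f\|_A^2$. Some copy $h$ has energy $\mathsf e_h\le\mathsf e\,D^{\theta-1}$. For this copy, define
$$V_j(y)=f_1(\xi_j+h,y),\qquad \overline V_{ij}=\sum_y\varrho_j(y)f_1(y,\xi_i+h).$$
Sum along each adder, including its two end elements. Cauchy–Schwarz gives
$$\sum_i\Big(\sum_jM_{ij}\overline V_{ij}\Big)^2\le(L+2)\,\mathsf e_h.$$
The number $\overline V_{ij}$ is an average of values on tooth $(i,j)$, and that tooth meets spine $j$. Hence
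$$\sum_{i,j}\big(\overline V_{ij}-V_j(\xi_i+h)\big)^2\le D\,\mathsf e_h.$$
The rows of $M$ have norm at most one. Therefore the vector $u$ with entries $u_i=(MV(\xi_i+h))_i$ satisfies $\|u\|\le C\sqrt{L\mathsf e_h}$.

Let $I_y$ be the projection onto the coordinates $i$ with $\xi_i+h>y$. Then
$$u=MV(y_-)+\sum_{y_-\le y<y_+}I_yM\big(V(y+1)-V(y)\big).$$
The spine elements bound the norm of the sum by $\sqrt{L\mathsf e_h}$. Thus $\|MV(y_-)\|\le C\sqrt{L\mathsf e_h}$.

Finally, for each $j$, follow spine $j$ of copy $h$ from height $y_-$ to the height of $z^j$. Continue along tooth $(i(j),j)$ of copy $h_*$ to $z^j$, and use the port element. These paths use disjoint sets of elements for different $j$, so
$$\|V(y_-)-\mu x\|\le\sqrt{L\mathsf e_h}+\sqrt{D\mathsf e}+\sqrt{\mathsf e}.$$
Consequently,
$$\|Mx\|^2\le C\mu^{-2}(LD^{\theta-1}+D)\,\mathsf e=C\omega^2H^{2p-2}\mathsf e.\qquad∎$$

**Proof of Lemma 4.4.** Choose nested squares $P=P_0\supset\dots\supset P_k$ containing $z$, with sides $r_0=R$ and $r_{i+1}=\lceil r_i/2\rceil$. Stop when $p<r_k\le2p$. By norm equivalence and (4.1),
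$$|(\pi_{P_{i+1}}f-\pi_{P_i}f)(z)|\le Cr_i^{p-1}a_P^0(f)^{1/2}.$$
Also $|f(z)-(\pi_{P_k}f)(z)|\le Ca_P^0(f)^{1/2}$ by (4.1). Since $p\ge2$, the sum of these bounds is at most $CR^{p-1}a_P^0(f)^{1/2}$. ∎

**Proof of Theorem 4.6.** Use a single tile, so that $\ell=L$. Choose $\beta$ with $1/(1-\theta)\le1+\eta/4$. Take the least $J$ with $m>m_0$, and the least power $D$ of $\beta$ with $D\ge m_0^{\eta/4}$. Then $n=3L^2=O(m_0^{2+\eta})$. For sufficiently large fixed $p$,
$$\omega^2\le2L^2D^{2-2p}\le Cm_0^{-4\zeta-2}.$$

Let $M$ be $\frac12[M_0,\,-b_0]$, padded with zeros to size $m\times m$. The matrix $A$ can be assembled in $O(n)$ operations, and Lemma 4.2 gives (A1)–(A3). Let $b$ be the column of $Z$ corresponding to the column $-b_0$, which has index $m_0$.

The vector $(M_0^{-1}b_0,1,0,\dots,0)$ lies in $\ker M$ and has norm at most $2m_0^\zeta$. By Lemma 4.3(1),
$$\|f\|_A=\|b\|_{A^{-1}}\ge cH^{p-1}m_0^{-\zeta}.$$
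Put $\tilde x=Z^T\tilde f$. Then $\tilde x_{m_0}=\tilde f^TAf\ge\frac12\|f\|_A^2$ and $\|\tilde f\|_A\le\frac32\|f\|_A$. Let $\hat x=(\tilde x_0,\dots,\tilde x_{m_0-1})/\tilde x_{m_0}$. By Lemma 4.3(2), for large $m_0$,
$$\|M_0\hat x-b_0\|=\frac{2\|M\tilde x\|}{\tilde x_{m_0}}\le\frac{C\omega H^{p-1}}{\|f\|_A}\le C\omega m_0^\zeta\le m_0^{-\zeta}.\qquad∎$$
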